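\documentclass{article}
\usepackage{amsmath,amssymb}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Necessary and sufficient tail conditions for recursive ECF identification with resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Gerencs\'er and M\'anfay \cite{GM} introduced on-line empirical characteristic function (ECF) algorithms for linear systems driven by the increments $e_n$ of a L\'evy process. According to their theorems, the error is $O(N^{-1/2})$ in every $L^q$, and its normalized covariance matrix tends to that of the off-line method. They assume that $\E\exp(ce_0^2)<\infty$ for some $c>0$, which fails as soon as the process has jumps. We determine exactly how far this assumption can be relaxed.

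We keep their algorithms, including the rule that resets the whole estimate to the initial guess when it leaves a compact domain, and we assume stability of the filters and of the associated ODE. The noise has zero mean, the model is non-degenerate, and the initial guess is deterministic and differs from the true value. If the variance is infinite, the estimate is reset infinitely often. If it is finite, the estimate is strongly consistent and asymptotically normal, and:
\begin{itemize}
\item the $L^q$ error is $O(N^{-1/2})$ \emph{if and only if} $\P(|e_0|>s)=O(s^{-q-2})$;
\item the covariance formulas of \cite{GM} hold \emph{if and only if} $\P(|e_0|>s)=o(s^{-4})$.
\end{itemize}
For tail index $3$, for instance, the root mean square error has exact order $N^{-1/4}$. In an autoregressive example with tail index $4$ we compute the limit of the normalized mean square error. It exceeds the off-line variance by a term that depends on the initial guess. Finally, when the noise law is known, skipping a vanishing fraction of the updates restores the rate in every $L^q$, and the covariance formula, under finite variance alone.

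The moment theory used in \cite{GM} is due to Gerencs\'er \cite{G92,G06}; see \cite{GMat} for a Markovian version. The off-line theory in \cite{GM13} assumes all moments. Almost sure convergence and asymptotic normality of stochastic approximation under finitely many moments are classical, see \cite{BMP,Chen}. For algorithms without resetting, \cite{Borkar} gives sufficient conditions for convergence of the normalized covariance, and an example with unbounded second moments. Single large noise values are used in \cite{LLZ} to bound exit probabilities from below. Our exponent $q+2$ is that of the Baum--Katz theorem \cite{BK} for the averages of $e_n^2$. We know of no earlier necessary and sufficient condition for the moments of an estimator with resetting.

\section{Stochastic Newton scheme with resetting}\label{sec:gen}

Let $(e_n)_{n\in\mathbb Z}$ be i.i.d.\ with $\E e_0=0$, and let $\mathcal F_n=\sigma(e_i:i\le n)$. The data $(y_n)$ are the stationary output of a causal, exponentially stable linear filter with input $(e_n)$. In this section $\E e_0^2<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

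The estimate $x=(t,v)$ consists of a parameter of interest $t$ and a variable $v$ that determines the gain. Given a compact domain $D_0$ and deterministic $x_0\in D_0$ and $\xi_0$, let
\begin{equation}\label{scheme}
\begin{aligned}
\xi_n&=\Phi(t_{n-1})\xi_{n-1}+B(t_{n-1})y_{n-1},\\
x_{n-}&=x_{n-1}+\frac{\omega_n}{n}\,Q(\xi_n,y_n,x_{n-1}),\\
Q(\xi,y,x)&=\big(\Gamma(v)h(\xi,y,t),\ k(\xi,y,t)-v\big).
\end{aligned}
\end{equation}
If $x_{n-}\in D_0$, then $x_n=x_{n-}$. Otherwise there is a \emph{reset} at time $n$, and $x_n=x_0$. The switch $\omega_n\in\{0,1\}$ is $\mathcal F_{n-1}$-measurable. In the applications it equals $1$, except in Section \ref{sec:skip}.

\begin{cond}\label{c:growth}
For $x$ in a neighbourhood of $D_0$ the functions $\Phi,B,\Gamma,h,k$ are continuously differentiable, and $\|\Phi(t)\|\le\lambda_0<1$ in a fixed operator norm. For some $\iota\in\{0,1\}$, with $W=1+|\xi|+\iota|y|$,
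$$|h_\xi|\le CW,\qquad |h|+|h_t|+|k|+|k_\xi|\le CW^2,\qquad |k_t|\le CW^3 .$$
\end{cond}

Let $\bar\xi_n(t)$ be the stationary filter state for frozen $t$. Write $h_n(t),k_n(t),Q_n(x)$ for $h,k,Q$ evaluated at $(\bar\xi_n(t),y_n)$, and $\hat h_n,\hat k_n,\hat Q_n$ for the values used at step $n$ of (\ref{scheme}). Fix $\lambda\in(\lambda_0,1)$ and put
$$\mu=\lambda_0/\lambda,\qquad w_n=1+\iota|y_n|+\sum_{j\ge1}\lambda^j|y_{n-j}|.$$
Then $\E w_0^2<\infty$, $w_{n-j}\le\lambda^{-j}w_n$, and $|\xi_n|+|\bar\xi_n(t)|+|\partial_t\bar\xi_n(t)|\le Cw_n$. Hence $\bar h(t)=\E h_0(t)$ is continuously differentiable, while $\bar k(t)=\E k_0(t)$ and $F(x)=\E Q_0(x)$ are continuous.

\begin{cond}\label{c:newton}
There is a point $x^*=(t^*,v^*)$ such that $v^*=\bar k(t^*)$, $\E[h_n(t^*)|\mathcal F_{n-1}]=0$ and $\Gamma(v^*)\bar h_t(t^*)=-I$. For $r\ge2$ we have $h_0(t^*)\in L^r$ whenever $e_0\in L^r$.
\end{cond}

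\begin{cond}\label{c:ode}
The points $x^*$ and $x_0$ lie in ${\rm int}\,D_0$. Every solution of the associated ODE $\dot x=F(x)$ that stays in $D_0$ forever tends to $x^*$. No solution starting at $x_0$ reaches $\partial D_0$.
\end{cond}

This follows from Condition 1.5 of \cite{GM}. Near $x^*$ we have $\Gamma(v)\bar h(t)=-(I+o(1))(t-t^*)$ and $\dot v=\bar k(t)-v$, so $x^*$ is asymptotically stable. Thus Condition \ref{c:ode} holds whenever $D_0$ is a small neighbourhood of $x^*$ and $x_0$ is close enough to $x^*$.

Subtracting the frozen filter equation from the actual one gives
$$|\xi_n-\bar\xi_n(t)|\le C\lambda_0^nw_0+C\sum_{j=0}^{n-1}\lambda_0^jw_{n-j}|t_{n-j-1}-t| .$$
Suppose that $1\le l\le n$, $\mu^l\le a$, and $|t_i-t|\le a$ for $n-l\le i<n$. Then the right-hand side is at most $Caw_n$, and therefore
\begin{equation}\label{lag}
|\hat h_n-h_n(t)|\le Caw_n^2,\qquad |\hat k_n-k_n(t)|\le Cw_n^2\min(1,aw_n).
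\end{equation}

We shall bound the error path by path, in terms of the time after which a uniform law of large numbers is in force.

\begin{definition}
Let $X_n(x,a)=\big(Q_n(x),\,\partial_th_n(t),\,w_n^2\min(1,aw_n)\big)$ and
$$d_n=\sup_{x\in D_0,\ 0\le a\le1}\Big|\frac1n\sum_{i=1}^n\omega_iX_i(x,a)-\E X_0(x,a)\Big| .$$
For $\beta>0$ let $\tau_N=\tau_N(\beta)$ be the least integer $m\ge1/\beta$ such that $d_n\le\beta$ for all $m\le n\le N$. Put $\tau=\tau(\beta)=\sup_N\tau_N$. A \emph{stretch} is an interval $[m,m']\subset[\tau_N,N]$ with no reset in $(m,m']$. Its \emph{length} is $\log(m'/m)$.
\end{definition}

For $\tau_N\le n<n'\le N$ we have, uniformly in $(x,a)$,
\begin{equation}\label{reg}
\Big|\sum_{n<i\le n'}(\omega_iX_i-\E X_0)\Big|\le2\beta n',\qquad
\sum_{n<i\le n'}\omega_iw_i^2\le C(n'-n)+2\beta n' .
\end{equation}
In particular $|x_{i-}-x_{i-1}|\le C\beta$ for $\tau_N<i\le N$. The next lemma uses the compactness argument of Kushner and Clark \cite{KC}.

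\begin{lemma}\label{l:track}
Take a sequence of stretches $[m,m']$ for which $\beta\to0$ and the lengths tend to $s_0<\infty$. The sample path and $N$ may vary along the sequence. Then a subsequence of the paths $s\mapsto x_{\min(\lfloor m\exp s\rfloor,m')}$ converges uniformly, and the limit solves the ODE in $D_0$ on $[0,s_0]$.
\end{lemma}

\begin{proof}
By (\ref{reg}), $|x_{n'}-x_n|\le C((n'-n)/n+\beta)$ for $n\le n'\le2n$ in a stretch. So a subsequence has a Lipschitz uniform limit.

Fix $\gamma\in(0,1)$ and $l$ with $\mu^l\le\gamma$, and let $n'=\lfloor(1+\gamma)n\rfloor$. The first $l$ steps after $n$ contribute $O(l\beta)=o(1)$. For the other steps (\ref{lag}) gives $|\hat Q_i-Q_i(x_n)|\le Cw_i^2\min(1,\gamma w_i)$. By (\ref{reg}),
$$|x_{n'}-x_n-\gamma F(x_n)|\le C\gamma\big(\gamma+\E[w_0^2\min(1,\gamma w_0)]\big)+o(1).$$
Pass to the limit, divide by $\gamma$ and let $\gamma\to0$. The limit path has right derivative $F(x(s))$.
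\end{proof}

\begin{lemma}\label{l:capture}
Let $U\subset{\rm int}\,D_0$ be a closed ball centred at $x^*$. There are deterministic $\kappa\ge1$ and $\beta_0>0$ with the following property. If $\beta\le\beta_0$ and $\kappa\tau_N\le n\le N$, then $x_n\in U$ and there is no reset at time $n$.
\end{lemma}

\begin{proof}
Choose an open set $U'\ni x^*$ such that solutions starting in $U'$ remain in the concentric ball with half the radius of $U$. For some $s_0$, no solution stays in $D_0\setminus U'$ throughout $[0,s_0]$. Otherwise the Arzel\`a--Ascoli theorem would give one that stays there forever, contrary to Condition \ref{c:ode}.

By Lemma \ref{l:track}, for small $\beta$ every stretch of length at least $s_0$ ends in $U$. Since the steps are $O(\beta)$, the next step is not a reset. For small $\beta$, a stretch of length at most $s_0$ that starts at $x_0$ is not followed by a reset either. Otherwise Lemma \ref{l:track} would give a solution from $x_0$ to $\partial D_0$. So $(\tau_N,N]$ contains at most one reset, at a time not later than $\tau_N\exp(s_0)+1$. Take $\kappa=3\exp(2s_0)$.
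\end{proof}

Put $\delta_n=t_n-t^*$, let $\Sigma$ be the covariance matrix of $\Gamma(v^*)h_0(t^*)$, and define
$$S_n=\sum_{i=1}^n\omega_i\Gamma(v_{i-1})h_i(t^*),\qquad Z_N=1+\max_{1\le n\le2N}n^{-1/4}|S_n| .$$
The process $(S_n)$ is a martingale. If $r\ge2$ and $e_0\in L^r$, then Burkholder's inequality and a sum over dyadic $n$ give
\begin{equation}\label{burk}
\Big\|\max_{i\le n}|S_i|\Big\|_r=O(n^{1/2}),\qquad \|Z_N\|_r=O(N^{1/4}).
\end{equation}

\begin{lemma}\label{l:path}
(a) There are deterministic $\beta$ and $C$ such that for all $N$
\begin{equation}\label{path}
|\delta_N|\le C\min(1,\tau_N/N)^{3/4}+CN^{-3/4}Z_N .
\end{equation}
(b) Suppose that $\tau(\beta)<\infty$ a.s.\ for every $\beta$, and that $\omega_n\to1$ in probability. Then $x_N\to x^*$ a.s.\ and $\sqrt N\delta_N\Rightarrow\mathcal N(0,\Sigma)$.
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small. Until $\gamma$ is fixed, the constants $C$ do not depend on it. Choose $U$ so that $\|\Gamma(v)-\Gamma(v^*)\|\le\gamma$ and $\|I+\Gamma(v^*)\bar h_t(t)\|\le\gamma$ on $U$. Take $\kappa$ and $\beta\le\gamma^2$ from Lemma \ref{l:capture}. Let $m_j=\lceil(1+\gamma)^j\rceil$, and let $J$ be the least index with $m_{J-1}\ge\kappa\tau_N$. Decreasing $\beta$, we may assume that whenever $m_j\ge1/\beta$, both gaps adjacent to $m_j$ lie in $[\gamma m_j/2,2\gamma m_j]$, and $\mu^{m_j-m_{j-1}}\le\gamma m_j^{-3/4}$. Put
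$$\Delta=1+\max_{n\le N}n^{3/4}|\delta_n|,\qquad \Omega_j=\max_{m_{j-1}\le n\le m_{j+1}}|S_n-S_{m_j}| .$$

For $m_{J-1}<i\le N$ there is no reset, so
\begin{equation}\label{tele}
\begin{aligned}
i\delta_i-(i-1)\delta_{i-1}&=S_i-S_{i-1}+r_i,\\
r_i&=\delta_{i-1}+\omega_i\Gamma(v_{i-1})\big(\hat h_i-h_i(t^*)\big).
\end{aligned}
\end{equation}
Using (\ref{lag}) with $t=t^*$ and $l=\lfloor i/2\rfloor$, we obtain
\begin{equation}\label{crude}
|\hat h_i-h_i(t^*)|\le Cw_i^2\Delta i^{-3/4}.
\end{equation}
Let $j\ge J$ and $m=m_j\le N$. By (\ref{reg}), (\ref{tele}) and (\ref{crude}), for $m_{j-1}\le n\le\min(m_{j+1},N)$,
$$|\delta_n-\delta_m|\le Cb_j,\qquad\text{where } b_j=\Omega_j/m+\gamma\Delta m^{-3/4}.$$
Now apply (\ref{lag}) again, with $t=t_m$ and $l=m_j-m_{j-1}$. For $m<i\le\min(m_{j+1},N)$ it gives $|\hat h_i-h_i(t_m)|\le Cw_i^2b_j$. Together with (\ref{crude}) and the choice of $U$, this shows that $r_i$ differs by at most $C(1+\omega_iw_i^2)b_j$ from
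$$\delta_m+\omega_i\Gamma(v^*)\big(h_i(t_m)-h_i(t^*)\big)
=\int_0^1\big(I+\omega_i\Gamma(v^*)\partial_th_i(t^*+s\delta_m)\big)\,ds\ \delta_m .$$
By (\ref{reg}) and the choice of $U$, the partial sums of these terms over the block are at most $C(\gamma^2+\beta)m|\delta_m|\le C\gamma mb_j$. So the partial sums of $r_i$ over the block are also at most $C\gamma mb_j$.

Add up the blocks and use $\sum_{m_j\le n}m_j^{1/4}\le Cn^{1/4}/\gamma$. For $m_J\le n\le N$ we get
\begin{equation}\label{lin}
|n\delta_n-S_n|\le Cm_J+|S_{m_J}|+C\gamma\Delta n^{1/4}+C\gamma\sum_{j\ge J,\ m_j\le n}\Omega_j .
\end{equation}
Here $\Omega_j\le CZ_Nm_j^{1/4}$. For $n\le m_J$ we have $n^{3/4}|\delta_n|\le Cm_J^{3/4}$. Dividing (\ref{lin}) by $n^{1/4}$ therefore gives $\Delta\le C(m_J^{3/4}+Z_N)+C\gamma\Delta$. For all small $\gamma$ it follows that
$$\Delta\le C(m_J^{3/4}+Z_N).$$
Fix one such $\gamma$. Since $m_J\le C\kappa\tau_N$ and $\delta_N$ is bounded, (a) follows.

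In (b), almost sure convergence follows from Lemma \ref{l:capture}. For each small $\gamma$ the index $m_J$ stays bounded as $N\to\infty$. So (\ref{lin}) gives, almost surely,
$$N^{-1/2}|N\delta_N-S_N|\le o(1)+C\gamma N^{-1/4}Z_N+C\gamma N^{-1/2}\sum_{1/\beta\le m_j\le N}\Omega_j .$$
Doob's inequality gives $\E\Omega_j\le C(\gamma m_j)^{1/2}$, so the last two terms have expectation at most $C\gamma^{1/2}$. As $\gamma$ is arbitrary, the left-hand side tends to $0$ in probability.

Finally, $\omega_i\Gamma(v_{i-1})$ is bounded and tends to $\Gamma(v^*)$ in probability, and the variables $|h_i(t^*)|^2$ are uniformly integrable. Hence $S_N-\Gamma(v^*)\sum_{i\le N}h_i(t^*)$ is $o(\sqrt N)$ in $L^2$. The central limit theorem for stationary ergodic martingale differences completes the proof.
\end{proof}

It remains to estimate $\tau$. We reduce this to sums of independent variables, and then use the Fuk--Nagaev truncation, see \cite{Nagaev}.

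\begin{lemma}\label{l:tau}
Let $\omega_n\equiv1$ and $\beta>0$.

(a) $\tau<\infty$ almost surely.

(b) If $e_0\in L^r$ with $r>2$, then for some $c_1>0$
\begin{equation}\label{nobig}
\P\Big(d_m>\beta\text{ and }\max_{1\le i\le m}e_i^2\le c_1m\text{ for some }m\ge n\Big)=O(n^{-r/2}).
\end{equation}
Consequently
\begin{equation}\label{tautail}
\P(\tau>n)\le n\P(e_0^2>c_1n)+\sum_{i>n}\P(e_0^2>c_1i)+O(n^{-r/2}).
\end{equation}

(c) If $|e_0|$ has a finite exponential moment, then $\P(\tau>n)\le C\exp(-c\sqrt n)$.
\end{lemma}

\begin{proof}
Take $\lambda_1<1$ larger than $\lambda$ and than the decay rate of the filter generating $y$. Put $\pi_j=(1-\lambda_1)\lambda_1^j$, $\mathbf e_n=(e_n,e_{n-1},\dots)$ and $|\mathbf e_n|=\sum_j\pi_j|e_{n-j}|$. Then $X_n(x,a)=X(\mathbf e_n,x,a)$, where $|X|\le C(1+|\mathbf e|^2)$.

Given $\beta'>0$, choose $\rho\ge1$ so that $V_i=(2e_i^2-\rho^2)_+$ has mean at most $\beta'$. By Jensen's inequality,
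$$|\mathbf e_i|^2\mathbf 1_{\{|\mathbf e_i|>\rho\}}\le Y_i:=\sum_{j\ge0}\pi_jV_{i-j}.$$
The ball $\{|\mathbf e|\le\rho\}$ is compact in the product topology, and the series defining $y$, $w$, $\bar\xi$ and $\partial_t\bar\xi$ converge uniformly on it. So $X$ is uniformly continuous on the product of this ball with $D_0\times[0,1]$. On the ball we thus change $X$ by at most $\beta'$ if we replace $(x,a)$ by a point $(x',a')$ of a suitable finite net, and $\mathbf e$ by its truncation $\mathbf e'$ to a suitable finite number of coordinates. The variables $f_i=X(\mathbf e_i',x',a')\mathbf 1_{\{|\mathbf e'_i|\le\rho\}}$ therefore satisfy
\begin{equation}\label{approx}
|X_i(x,a)-f_i|\le\beta'+CY_i,
\end{equation}
with $C$ independent of $\beta'$.

There are finitely many sequences $(f_i)$, and each is bounded and finitely dependent. Apply Hoeffding's inequality on residue classes. Outside an event $\mathcal H_n$ of exponentially small probability, all their averages up to time $n$ are within $\beta'$ of their means. Moreover, $\sum_{i=1}^nY_i\le\sum_{i=1}^nV_i+V^-$, where $V^-=Y_0/(1-\lambda_1)$. If $\beta'$ is a small multiple of $\beta$, we conclude that
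\begin{equation}\label{reduce}
\{d_n>\beta\}\subset\mathcal H_n\cup\{V^->\beta'n\}\cup\Big\{\sum_{i=1}^nV_i>2\beta'n\Big\}.
\end{equation}
Part (a) now follows from the Borel--Cantelli lemma and the strong law of large numbers.

For (b), note that $V^-\in L^{r/2}$, so $\P(V^->\beta'n)=O(n^{-r/2})$. Let $b=\min(1,r/2-1)$. The variances of $\min(V_i,2c_1n)$, $1\le i\le n$, have sum $O(n^{2-b})$. By Bennett's inequality,
$$\P\Big(\sum_{i=1}^n\min(V_i,2c_1n)>2\beta'n\Big)=O\big(n^{-b\beta'/(2c_1)}\big).$$
Choose $c_1$ so that this is $O(n^{-1-r/2})$, and sum to obtain (\ref{nobig}). A union bound gives (\ref{tautail}).

For (c), both $\sqrt{V_0}$ and $\sqrt{V^-}\le C\sum_j\lambda_1^{j/2}|e_{-j}|$ have exponential moments. Let $\E\exp(2b\sqrt{V_0})<\infty$ and put $s=b/\sqrt n$. Then
$$\E\exp(s\min(V_0,n))\le1+s\beta'+s^2\E[V_0^2\exp(b\sqrt{V_0})].$$
So the last event in (\ref{reduce}) has probability at most $n\P(V_0>n)+C\exp(-b\beta'\sqrt n)$. Summing over $n$ proves (c).
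\end{proof}

\begin{theorem}\label{t:gen}
Let $\E e_0^2<\infty$ and $\omega_n\equiv1$, and assume Conditions \ref{c:growth}--\ref{c:ode}.

(i) $x_N\to x^*$ a.s., and $\sqrt N\delta_N\Rightarrow\mathcal N(0,\Sigma)$.

(ii) Let $q>0$. If $\P(|e_0|>s)=O(s^{-q-2})$, then $\E|\delta_N|^q=O(N^{-q/2})$. If $\P(|e_0|>s)=o(s^{-q-2})$, then the variables $|\sqrt N\delta_N|^q$ are uniformly integrable.

(iii) If $|e_0|$ has a finite exponential moment, then for each $a>0$ there are $c,C$ with $\P(|\delta_N|>a)\le C\exp(-c\sqrt N)$.
\end{theorem}

\begin{proof}
Parts (i) and (iii) follow from Lemma \ref{l:tau}, combined with Lemma \ref{l:path} and Lemma \ref{l:capture} respectively.

For (ii) choose $r$ with $\max(2,q)<r<q+2$, so that $e_0\in L^r$. By (\ref{burk}), the variables $(N^{-1/4}Z_N)^q$ are uniformly integrable. By (\ref{tautail}), $\P(\tau>n)$ is $O(n^{-q/2})$ in the first case and $o(n^{-q/2})$ in the second. Hence
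$$N^{q/2}\E\min(1,\tau/N)^{3q/4}=\frac{3q}4N^{-q/4}\int_0^Ns^{3q/4-1}\P(\tau>s)\,ds$$
is $O(1)$ or $o(1)$, respectively. Now use (\ref{path}).
\end{proof}

\section{Sharp conditions for L\'evy systems with known noise characteristics}\label{sec:known}

From now on $e_n$ are the zero-mean increments of a L\'evy process over intervals of fixed length. Their characteristic function is $\varphi$ and their L\'evy measure is $\nu$. The variance may be infinite.

Splitting off the jumps larger than $1$ writes $e_0$ as a compound Poisson variable plus an independent variable with all exponential moments. Requiring exactly one large jump gives, for $1\le s<s'\le\infty$,
\begin{equation}\label{onejump}
\P(s<|e_0|\le s')\ge c\,\nu(s+C<|x|\le s'-C).
\end{equation}
Conversely, if $m$ jumps sum to more than $s$ in absolute value, then one of them exceeds $s/m$. It follows that $\P(|e_0|>s)$ is $O(s^{-\alpha})$, or $o(s^{-\alpha})$, exactly when $\nu(|x|>s)$ is.

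If $\nu\ne0$, then $\nu$ charges the interval between some $a\ne0$ and $2a$. Requiring exactly $m$ jumps in this interval gives, for large $m$,
\begin{equation}\label{manyjumps}
\P\big(m|a|-C\le|e_0|\le2m|a|+C\big)\ge\exp(-Cm\log m).
\end{equation}
This classical bound, see \cite[Section 26]{Sato}, shows that the moment assumption of \cite{GM} admits only Gaussian noise.

The system is $y=A(\theta^*)e$, with $\theta^*\in\mathbb R^p$, where $A(\theta)$ has the innovation form
$$\chi_{n+1}=H(\theta)\chi_n+K(\theta)e_n,\qquad y_n=T(\theta)\chi_n+e_n .$$

\begin{cond}\label{c:sys}
$H(\theta^*)$ is stable. On a neighbourhood of the truncation domain, $H,K,T$ are three times continuously differentiable, and the matrices $H-KT$ have norm at most a constant less than $1$ in a common operator norm. At no $\theta$ is $\partial_\theta A(\theta)$ the zero filter.
\end{cond}

Put $\varepsilon_n(\theta)=A^{-1}(\theta)y_n$ and
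$$z_n(\theta)=\partial_\theta\varepsilon_n(\theta)=\sum_{j\ge1}a_j(\theta)e_{n-j}.$$
The state of the inverse system and its $\theta$-derivative form a filter as in (\ref{scheme}). Its transition matrix is block triangular with diagonal blocks $H-KT$. After rescaling the derivative coordinates it is a uniform contraction. The on-line values $y_n-\hat\varepsilon_n$ and $\hat z_n$ are linear in $\xi_n$, with coefficients depending on $\hat\theta_{n-1}$.

Fix a vector $u$ of distinct non-zero frequencies that occur in pairs $\pm u_j$. Functions of $u$ are read componentwise, and $\dagger$ is the conjugate transpose. All complex arrays, including the fixed positive definite weights $\mathsf K$, are taken so that $u\mapsto-u$ acts on them by conjugation. This makes the parameter updates real. Put
$$\psi=iu\varphi(u),\quad \mathsf C_{jl}=\varphi(u_j-u_l)-\varphi(u_j)\varphi(-u_l),\quad R=\E z_0(\theta^*)z_0(\theta^*)^T .$$

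\medskip\noindent{\bf Algorithm A} [Algorithm 2 of \cite{GM}]
\begin{align*}
\hat\theta_{n-}&=\hat\theta_{n-1}-\frac1n(G_{n-1}^\dagger\mathsf K^{-1}G_{n-1})^{-1}G_{n-1}^\dagger\mathsf K^{-1}\big[(\exp(iu\hat\varepsilon_n)-\varphi(u))\otimes\hat z_n\big],\\
G_{n-}&=G_{n-1}+\frac1n\big[iu\exp(iu\hat\varepsilon_n)\otimes\hat z_n\hat z_n^T-G_{n-1}\big].
\end{align*}
The pair $x=(\hat\theta,G)$ is reset to $x_0$ whenever it leaves $D_0$.

\begin{cond}\label{c:rank}
$\mathsf C$ is non-singular, and $G$ has full column rank throughout $D_0$. If $\E e_0^2<\infty$, then $R$ is non-singular.
\end{cond}

Condition \ref{c:growth} holds with $t=\theta$, $v=G$ and $\iota=0$, since $y_n$ enters only through the bounded exponentials. If the variance is finite, then Condition \ref{c:newton} holds with $v^*=\bar h_t(\theta^*)=\psi\otimes R$, because $z_n$ is independent of $e_n$. Write $\Sigma_{\theta\theta}$ for the resulting positive definite matrix $\Sigma$. The optimal weight $\mathsf K=\mathsf C\otimes R$ gives the matrix of \cite{GM},
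$$\Sigma_{\theta\theta}=(\psi^\dagger\mathsf C^{-1}\psi)^{-1}R^{-1}.$$

The lower bounds rest on the following effect. A noise value of order $\sqrt n$ at time $n$ hardly moves $\hat\theta$. But it throws $G$ out of the domain, and the reset then discards $\hat\theta$ as well.

By Condition \ref{c:sys} and compactness, there are $\ell$ and $c_2>0$ with $\max_{j\le\ell}|a_j(\theta)|\ge c_2$ on the truncation domain. With $\lambda_1$ as in Lemma \ref{l:tau}, put
$$\Lambda_n=\sum_{i\le n+\ell,\ i\ne n}\lambda_1^{n-i}|e_i| .$$

\begin{lemma}\label{l:reset}
There is a constant $b$ such that, for all large $n$, the event
$$\mathcal J_n=\{b\sqrt n<|e_n|\le2n^{3/4},\ \Lambda_n\le\sqrt n\}$$
forces a reset at one of the times $n+1,\dots,n+\ell$.
\end{lemma}

\begin{proof}
Suppose that there is no such reset. Each of these steps then changes $\hat\theta$ by at most $C|\hat z_i|/i\le Cn^{-1/4}$.

For a given parameter sequence the filter is linear in its input and initial state. The initial state and the variables $e_i$, $i\ne n$, contribute at most $C(1+\Lambda_n)$ to $\hat z_{n+j}$, for $j\le\ell$. The coefficient of $e_n$ is a Lipschitz function of $\hat\theta_n,\dots,\hat\theta_{n+j-1}$, and it equals $a_j(\hat\theta_n)$ when these coincide. So for some $j\le\ell$,
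$$|\hat z_{n+j}|\ge(c_2-Cn^{-1/4})b\sqrt n-C\sqrt n,$$
where $C$ does not depend on $b$. The increment of $G$ at this step has norm at least $(|u_1||\hat z_{n+j}|^2-C)/(n+j)$. For large $b$ this exceeds the diameter of $D_0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:lower}
Let $\E e_0^2<\infty$ and $a>0$. There is $c>0$ such that for all large $N$
$$\P(|\hat\theta_N-\hat\theta_0|\le a)\ge cNp_N,\qquad p_N=\P(b\sqrt N<|e_0|\le N^{3/4}).$$
\end{lemma}

\begin{proof}
Let $\gamma<1/2$, and let $\mathcal I$ be the set of integers in $[(1-\gamma)N,N]$. We have $|\hat z_i|\le C(1+\sum_j\lambda_1^j|e_{i-j}|)$. So for $n\in\mathcal I$,
$$\sum_{i\in\mathcal I}|\hat z_i|\le C|e_n|+\Lambda'_n,$$
where $\Lambda_n'\ge0$ is a function of $(e_i)_{i\ne n}$ with $\E\Lambda_n'\le C_0\gamma N$.

For $n\in\mathcal I$ with $n\le N-\ell$, let $\mathcal A_n$ be the event that $b\sqrt N<|e_n|\le N^{3/4}$ and
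$$\Lambda_n\le\sqrt n,\qquad \Lambda'_n\le4C_0\gamma N,\qquad \max_{i\in\mathcal I,\,i\ne n}|e_i|\le b\sqrt N .$$
The three displayed requirements are independent of $e_n$. For large $N$ their joint probability is at least $1/2$, by Markov's inequality and because $N\P(|e_0|>b\sqrt N)\to0$. The events $\mathcal A_n$ are disjoint, so their union has probability at least $\gamma Np_N/4$.

On $\mathcal A_n$ there is a reset in $(n,N]$, by Lemma \ref{l:reset}. Adding the steps after the last such reset gives
$$|\hat\theta_N-\hat\theta_0|\le\frac CN\sum_{i\in\mathcal I}|\hat z_i|\le C(\gamma+N^{-1/4}).$$
This is at most $a$ if $\gamma$ is small and $N$ is large.
\end{proof}

\begin{theorem}\label{t:known}
Consider Algorithm A under Conditions \ref{c:sys} and \ref{c:rank}, with $\hat\theta_0\ne\theta^*$. If $\E e_0^2=\infty$, then almost surely $\hat\theta_N=\hat\theta_0$ for infinitely many $N$. If $\E e_0^2<\infty$ and Condition \ref{c:ode} holds, then the following statements are true for every $q>0$.

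(i) $\hat\theta_N\to\theta^*$ a.s., and $\sqrt N(\hat\theta_N-\theta^*)\Rightarrow\zeta\sim\mathcal N(0,\Sigma_{\theta\theta})$.

(ii) $\E|\hat\theta_N-\theta^*|^q=O(N^{-q/2})$ if and only if $\P(|e_0|>s)=O(s^{-q-2})$.

(iii) $N^{q/2}\E|\hat\theta_N-\theta^*|^q\to\E|\zeta|^q$ if and only if $\P(|e_0|>s)=o(s^{-q-2})$.

(iv) $N\E(\hat\theta_N-\theta^*)(\hat\theta_N-\theta^*)^T\to\Sigma_{\theta\theta}$ if and only if $\P(|e_0|>s)=o(s^{-4})$.
\end{theorem}

\begin{proof}
Let $p_n'=\P(b\sqrt n<|e_0|\le2n^{3/4})$. If $\E e_0^2=\infty$, then
$$\sum_np'_n=\E\,\#\{n:(|e_0|/2)^{4/3}\le n<e_0^2/b^2\}=\infty .$$
Also $\P(\mathcal J_n)=(1-o(1))p'_n$, and $\P(\mathcal J_n\cap\mathcal J_m)\le p'_np'_m$ for $n\ne m$. The Kochen--Stone inequality \cite{KS} gives
$$\P(\mathcal J_n\text{ i.o.})\ge\limsup_N\frac{(\sum_{n\le N}\P(\mathcal J_n))^2}{\sum_{n,m\le N}\P(\mathcal J_n\cap\mathcal J_m)}=1 .$$
Lemma \ref{l:reset} proves the first claim.

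Part (i) and the sufficiency in (ii)--(iv) follow from Theorem \ref{t:gen}. For necessity fix $0<a<|\hat\theta_0-\theta^*|$. Lemma \ref{l:lower} gives
\begin{equation}\label{low}
\P(|\hat\theta_N-\theta^*|>a)\ge cNp_N .
\end{equation}
So the moment bound in (ii) implies $p_N=O(N^{-1-q/2})$. For large $s$ and $N=\lfloor s^2/b^2\rfloor$ we have $\P(s<|e_0|\le2s)\le p_N$. Summing over dyadic intervals gives $\P(|e_0|>s)=O(s^{-q-2})$.

Convergence of the moments in (iii), together with (i), implies that $|\sqrt N(\hat\theta_N-\theta^*)|^q$ is uniformly integrable. The left-hand side of (\ref{low}) is then $o(N^{-q/2})$, and the same argument gives $\P(|e_0|>s)=o(s^{-q-2})$. For (iv) take traces and use $q=2$.
\end{proof}

In particular, the full conclusion of Theorem 3.1 of \cite{GM} holds exactly when $e_0$ has moments of all orders. We also obtain the exact rates when the tail condition fails.

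\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{t:known}(i), let $q>0$ and $0<a<|\hat\theta_0-\theta^*|$.

(a) If $\P(|e_0|>s)\asymp s^{-\alpha}$ with $\alpha>2$, then $\E|\hat\theta_N-\theta^*|^q\asymp N^{-\min(q,\alpha-2)/2}$.

(b) If $\nu\ne0$, then $\P(|\hat\theta_N-\theta^*|>a)\ge\exp(-C\sqrt N\log N)$ for large $N$.

(c) If $|e_0|$ has a finite exponential moment and $\nu(s<|x|\le s+1)\ge\exp(-Cs)$ for large $s$, then $-\log\P(|\hat\theta_N-\theta^*|>a)\asymp\sqrt N$.
\end{corollary}

\begin{proof}
For (a) with $q\le\alpha-2$, use (i) and (ii). For larger $q$, the upper bound follows from (ii) with exponent $\alpha-2$, because the error is bounded, and the lower bound follows from (\ref{low}). Part (b) follows from (\ref{low}) and (\ref{manyjumps}). Part (c) follows from (\ref{low}), (\ref{onejump}) and Theorem \ref{t:gen}(iii).
\end{proof}

Part (a) applies to Student noise, which is infinitely divisible \cite{Grosswald}. Part (c) applies to centred variance gamma and CGMY noise.

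\section{Sharp conditions for the three-stage method}

Now $\varphi=\varphi(u,\eta^*)$, with $\eta^*$ unknown. The three-stage method runs two copies of the filter, one with the prediction error estimate $\theta_P$ and one with the ECF estimate $\theta_S$.

\medskip\noindent{\bf Algorithm B} [Algorithm 3 of \cite{GM}, with misprinted subscripts corrected]

Use (\ref{scheme}) with $t=(\theta_P,\eta,\theta_S)$, $v=(R_P,R_E,G)$ and
$$h=\begin{pmatrix}\varepsilon_Pz_P\\ -\varphi_\eta^\dagger\mathsf K_E^{-1}(\exp(iu\varepsilon_P)-\varphi(u,\eta))\\ (\exp(iu\varepsilon_S)-\varphi(u,\eta))\otimes z_S\end{pmatrix},\qquad
k=\begin{pmatrix}z_Pz_P^T\\ \varphi_\eta^\dagger\mathsf K_E^{-1}\varphi_\eta\\ iu\exp(iu\varepsilon_S)\otimes z_Sz_S^T\end{pmatrix},$$
$$\Gamma(v)=-{\rm diag}\big(R_P^{-1},\ R_E^{-1},\ (G^\dagger\mathsf K^{-1}G)^{-1}G^\dagger\mathsf K^{-1}\big).$$

\begin{cond}\label{c:eta}
$\varphi(u,\eta)$ is twice continuously differentiable in $\eta$, and $\varphi_\eta(u,\eta^*)$ has full column rank. The matrices $R_P$ and $R_E$ are invertible throughout $D_0$.
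\end{cond}

\begin{theorem}
Consider Algorithm B under Conditions \ref{c:sys}, \ref{c:rank} and \ref{c:eta}, and, if $\E e_0^2<\infty$, under Condition \ref{c:ode} for its own ODE. If $\hat\theta_{S,0}\ne\theta^*$, then all statements of Theorem \ref{t:known} and Corollary \ref{cor} hold for $\hat\theta_{S,N}$. If $\hat\eta_0\ne\eta^*$, they hold for $\hat\eta_N$, with the block $\Sigma_{\eta\eta}$ of $\Sigma$ in place of $\Sigma_{\theta\theta}$. For $\mathsf K_E=\mathsf C$ this block is $(\varphi_\eta^\dagger\mathsf C^{-1}\varphi_\eta)^{-1}$, evaluated at $\eta^*$.
\end{theorem}

\begin{proof}
Condition \ref{c:growth} holds with $\iota=1$. Let the variance be finite. At $t^*$ the three components of $h$ are martingale differences. The first is the product $e_nz_n(\theta^*)$ of independent factors, so it lies in $L^r$ whenever $e_0$ does. The same clearly holds for the other two.

The only possibly non-zero off-diagonal blocks of $\bar h_t(t^*)$ are the $\theta_P$-derivative of the second component and the $\eta$-derivative of the third. Both contain the factor $\E z_n(\theta^*)=0$. The diagonal blocks are $R$, $\varphi_\eta^\dagger\mathsf K_E^{-1}\varphi_\eta$ and $\psi\otimes R$, which are the components of $\bar k(t^*)$. Thus Condition \ref{c:newton} holds, and Theorem \ref{t:gen} applies with the stated blocks of $\Sigma$.

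Lemmas \ref{l:reset} and \ref{l:lower} use only the filter of $\theta_S$, the recursion for $G$, and the bound $C|\hat z_{S,i}|/i$ on the steps of $\hat\theta_S$. They are therefore unchanged. The steps of $\hat\eta$ are at most $C/i$, so Lemma \ref{l:lower} also holds for $\hat\eta$. The rest of the argument is that of Section \ref{sec:known}.
\end{proof}

\section{The asymptotic variance at the critical tail}

For tails of order $s^{-4}$ the mean square error is $O(1/N)$, but the covariance formula fails. We find the correct limit in the simplest case.

Let $y_n=\theta^*y_{n-1}+e_n$ with $\theta^*=0$. Then $\hat\varepsilon_n=e_n-\hat\theta_{n-1}e_{n-1}$ and $\hat z_n=-e_{n-1}$. Use Algorithm A with two frequencies $\pm u_1$, where $u_1>0$. Then $G=(g,\bar g)^T$, and the true value of $g$ is $g^*=iu_1\varphi(u_1)\E e_0^2$. Take
$$D_0=\{|\theta|\le\rho_0,\ |g-g^*|\le\rho\},\qquad \rho<|g^*| .$$

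\begin{theorem}
In this example suppose that $\P(|e_0|>s)\sim c_0s^{-4}$ with $c_0>0$, and that Conditions \ref{c:ode} and \ref{c:rank} hold. Let $\vartheta(s)$ be the $\theta$-component of the solution of the ODE starting at $x_0$. Then
$$\lim_{N\to\infty}N\E\hat\theta_N^2=\Sigma_{\theta\theta}+\frac{c_0u_1^2}{\rho^2}\int_0^\infty\exp(s)\,\vartheta(s)^2\,ds .$$
\end{theorem}

\begin{proof}
Since $e_0\in L^3$, the field $F$ is continuously differentiable, so the solutions of the ODE are unique. The integral is finite because $\vartheta(s)=O(\exp(-3s/4))$. Fix a small $\gamma>0$, and let $\mathcal B=\{\max_{1\le n\le N}e_n^2>\gamma N\}$. Then $\P(\mathcal B)=O(1/N)$.

\emph{The contribution of $\mathcal B^c$.} By (\ref{nobig}) with $r=3$, on $\mathcal B^c$ we have $\tau_N\le\gamma N/c_1+1$, except with probability $O(N^{-3/2})$. By (\ref{tautail}), $\P(\tau>n)=O(1/n)$, so $\E\min(\tau,m)^{3/2}\le C\sqrt m$. Thus (\ref{path}) bounds $N\hat\theta_N^2\mathbf 1_{\mathcal B^c}$ by the uniformly integrable variable $CN^{-1/2}Z_N^2$ plus a variable of mean at most $C\sqrt\gamma+o(1)$. By asymptotic normality, all limit points of $N\E[\hat\theta_N^2;\mathcal B^c]$ lie in $[\Sigma_{\theta\theta},\Sigma_{\theta\theta}+C\sqrt\gamma]$.

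\emph{The contribution of $\mathcal B$.} The expected number of pairs of indices with $e_n^2>\gamma N$ is $O(N^{-2})$. Therefore
$$N\E[\hat\theta_N^2;\mathcal B]=N\sum_{n\le N}\E[\hat\theta_N^2;e_n^2>\gamma N]+o(1).$$
Condition on the value of $e_n$, and let $n/N\to r\in(0,1)$ and $e_n^2/N\to a$. The state $x_{n-1}$ is independent of $e_n$ and tends to $x^*$ in probability. Step $n$ changes it by $O((1+e_{n-1}^2)/n)$. The tentative step $n+1$ changes $\hat\theta$ by $o(1)$, and changes $g$ by a number of modulus $u_1a/r+o(1)$.

If $u_1a/r>\rho$, there is thus a reset at time $n+1$ with probability tending to one. If $u_1a/r<\rho$, then $x_{n+1}$ approaches the circle $\{\theta=0,\ |g-g^*|=u_1a/r\}$ in probability. Solutions of the ODE starting on this circle have $\theta\equiv0$ and stay in ${\rm int}\,D_0$.

From time $n+2$ on, the recursion depends on $e_n$ only through $x_{n+1}$. We may therefore compute $\tau$ with $e_n$ replaced by an independent copy, and apply Lemma \ref{l:track} from time $n+1$; its proof uses the recursion only inside the stretch. In both cases the ODE stays in ${\rm int}\,D_0$, so with probability tending to one there is no further reset up to time $N$. Hence $\hat\theta_N$ tends in probability to $\vartheta(\log(1/r))$ in the first case, and to $0$ in the second.

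Give each point $n/N$ the mass $N$, and take the product with the law of $e_0^2/N$ restricted to $(\gamma,\infty)$. These measures converge weakly to $dr\otimes2c_0a^{-3}da$. The line $u_1a=\rho r$ is a null set for the limit, and $\hat\theta_N$ is bounded. It follows that
$$N\E[\hat\theta_N^2;\mathcal B]\to c_0\int_0^1\frac{\vartheta(\log(1/r))^2}{\max(\gamma,\rho r/u_1)^2}\,dr .$$
Let $\gamma\to0$ and substitute $r=\exp(-s)$.
\end{proof}

Student noise with four degrees of freedom has $c_0=6$. The additional term is positive whenever $\hat\theta_0\ne\theta^*$. Thus the limiting distribution forgets the initial guess, but the limiting mean square error does not.

\section{Recursive ECF with skipped updates}\label{sec:skip}

The tail conditions above are imposed by the algorithms, and a small change removes them when the noise law is known. Down-weighting large regressors is a standard device of robust autoregression, see \cite{DM}. We use a growing threshold, so that the limiting covariance is unchanged.

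\medskip\noindent{\bf Algorithm C} [Recursive ECF method with skipping]

Fix $\lambda\in(\lambda_0,1)$ and compute recursively $\hat w_n=1+\sum_{j=1}^n\lambda^j|y_{n-j}|$. Run Algorithm A, but leave $(\hat\theta,G)$ unchanged at step $n$ if $\hat w_n>n^{1/4}$. The filters are updated at every step.

\begin{theorem}
Assume $\E e_0^2<\infty$ and Conditions \ref{c:ode}, \ref{c:sys} and \ref{c:rank}. Then Algorithm C is strongly consistent, and $\sqrt N(\hat\theta_N-\theta^*)$ converges to $\mathcal N(0,\Sigma_{\theta\theta})$ in distribution and with all moments.
\end{theorem}

\begin{proof}
Let $\tau_0$ be the least $n\ge0$ with $\lambda^nw_0\le1$. It is $\mathcal F_0$-measurable and has an exponential tail. Define $d_n$ and $S_n$ with
$$\omega_n=\mathbf 1_{\{n>\tau_0,\ \hat w_n\le n^{1/4}\}},$$
and require in addition that $\tau_N\ge\tau_0$. This switch agrees with the actual one after time $\tau_0$. Lemmas \ref{l:track}--\ref{l:path} use the recursion for $x_n$ only after time $\tau_N$, so they remain valid. We have $\omega_n\to1$ in probability. Since $\iota=0$, we also have $\omega_nw_n\le2n^{1/4}$.

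We claim that, for every $\beta$, $\P(\tau>n)$ decays faster than any power of $n$. Follow the proof of Lemma \ref{l:tau}. Let $i>\tau_0$ be larger than a constant depending on $\rho$. If $|\mathbf e_i|\le\rho$, then $\omega_i=1$. Otherwise both $|\omega_iX_i|$ and $|f_i|$ are at most $C\min(Y_i,\sqrt i)$. So (\ref{approx}) becomes
$$|\omega_iX_i-f_i|\le\beta'+C\min(Y_i,\sqrt i).$$
The earlier indices contribute $O((1+\tau_0)/n)$ to $d_n$.

By Markov's inequality, $Y_0,V_1,\dots,V_n$ are all at most $\exp(n^{1/4})$, except with probability $O(n\exp(-n^{1/4}))$. Now use $Y_i=\lambda_1^iY_0+\sum_{m=1}^i\pi_{i-m}V_m$, the subadditivity of $\min(\cdot,\sqrt n)$, and the bound
$$\sum_{j\ge0}\min(\pi_jV,\sqrt n)\le\min\big(V,\,C\sqrt n\log(2+V)\big).$$
Outside the exceptional event they give
$$\sum_{i=1}^n\min(Y_i,\sqrt n)\le Cn^{3/4}+\sum_{i=1}^n\min(V_i,Cn^{3/4}).$$
By Chernoff's bound, the last sum exceeds $2\beta'n$ with probability at most $\exp(-cn^{1/4})$. Hence $\P(d_n>\beta)\le C\exp(-cn^{1/4})$, which proves the claim. Lemma \ref{l:path}(b) now gives consistency and asymptotic normality.

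For Algorithm A we have $|h_i(\theta^*)|\le Cw_i$. So the quadratic variation of $S$ up to time $n$ is at most $C\sum_{i\le n}\omega_iw_i^2$. This is at most $Cn$ when $n\ge\tau$, and always at most $Cn^{3/2}$. By the claim it is $O(n)$ in every $L^r$. Hence (\ref{burk}) holds for every $r$, and (\ref{path}) shows that $\sqrt N(\hat\theta_N-\theta^*)$ is bounded in every $L^r$.
\end{proof}

\noindent\emph{Remark.} The lower bounds concern the resetting rule of \cite{GM}, under which all components return to $x_0$ together. Projection rules and componentwise resetting are not treated here. The explicit critical limit is proved only for the autoregressive example, and skipping is analyzed only for known noise characteristics.

\end{document}
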